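\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fs}{F_{\mathrm{sat}}}

\begin{document}

\title{How three-state excitatory-inhibitory excitable networks saturate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The critical point that governs the response of an
excitatory-inhibitory excitable network to weak stimuli is usually
located from its excitatory layer. We ask what governs the other end
of the response curve. For three-state nodes on any undirected network
with a connected inhibitory layer (I-layer), we find the exact
stationary law of the I-layer at saturating stimulus. Its excited and
refractory nodes form a Widom-Rowlinson lattice gas, and demixing of
this gas is a collective oscillation of period two. The model therefore
has a second critical point, set by the I-layer alone. In the limit of
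weak links, we prove that no topology oscillates while the largest
eigenvalue of the I-layer stays below $2+e$. This constant is optimal,
since random networks of $N$ nodes with mean degree much larger than
$\ln N$ oscillate above it. As inhibition grows, their saturated
response falls from $1/3$ to $1/(2+e)$ at the critical point, and then
rises towards $1/4$. For links of arbitrary strength, I-layers of
degree at most four never oscillate, whereas degree five suffices.
\end{abstract}

\maketitle

\section{\label{sec1}Introduction}

Networks of excitable elements are a standard model for the coding of
stimulus intensity in sensory systems. Their performance is measured by
the dynamic range, the span of stimuli that produce distinguishable
responses. Two features of the response curve enter this quantity: its
growth at weak stimuli and the level at which it saturates.

The first feature has been studied in detail. Kinouchi and Copelli
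\cite{KC} found that the dynamic range of a random network is largest
at a critical point. Larremore, Shew and Restrepo \cite{LSR} located
this point on general networks through the largest eigenvalue of the
weighted adjacency matrix. Pei \emph{et al.} \cite{Pei} added
inhibitory nodes and split the network into an excitatory layer
(E-layer) and an inhibitory layer (I-layer). In their analysis the
network is critical when the largest eigenvalue of the E-layer is one.
Later work on excitatory-inhibitory (E-I) networks has treated
corrections due to backtracking \cite{ZQWP} and, for other update
rules, ceaseless activity \cite{LSOSR} and mean-field phase diagrams
\cite{Alm}.

Much less is known about the second feature. For nodes with $n$ states,
Ref.~\cite{Pei} takes the maximal response to be $1/n$, the value for a
node that is never inhibited. In that model, however, an inhibitory
signal also blocks the external stimulus. Gollo, Copelli and Roberts
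\cite{GCR} noted in a simulation study that inhibition hinders
saturation, but to our knowledge the saturated state has not been
determined. The links inside the I-layer have no known role either:
they enter neither the criterion for criticality nor the inhibitory
factor of Ref.~\cite{Pei}. What does an E-I network do when the
stimulus saturates, and which part of the network decides this?

We answer this question for $n=3$, the smallest model with a refractory
state, without assuming that neighbors are independent. The answer
draws on two other lines of work. Explicit stationary laws are known
for parallel networks with a logistic firing rule \cite{Per}, for
spiking networks designed as samplers \cite{BBNM}, and for certain
one-dimensional automata with memory two \cite{CM}. We show that the
rule of Ref.~\cite{Pei} also has one, namely the soft-core
Widom-Rowlinson gas \cite{WR,LG}. The equilibrium theory of this gas is
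known on the complete graph, where Kissel and K\"ulske \cite{KK} found
the critical value $2+e$, and it has been studied on regular trees
\cite{WW,KKR}. We prove that $2+e$ is the sharp spectral threshold over
\emph{all} topologies with weak links. Fast oscillations caused by
delayed inhibition are familiar from mean-field theory \cite{BH}. Here
they follow from an exact solution, which also covers sparse networks.

In section \ref{sec2}, we solve the saturated I-layer and express the
response of the E-layer through this solution. In section \ref{sec3},
we compute the saturated response of random networks and find that it
is smallest at the onset of oscillation. In section \ref{sec4}, we
prove the spectral threshold for arbitrary topology. Section \ref{sec5}
treats sparse networks with strong links. Section \ref{sec6} returns to
the dynamic range, and section \ref{sec7} discusses the limits of the
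results.

\section{\label{sec2}The Network Model at Saturation}

We use the model of Ref.~\cite{Pei} with $n=3$. There are $N_e=f_eN$
excitatory nodes and a set $V$ of $M=f_iN\ge2$ inhibitory nodes, with
$f_e+f_i=1$. The weighted adjacency matrix $A$ is symmetric, with zero
diagonal and $0\le A_{ij}<1$. We write $W$ for the $N\times M$ matrix
formed by its inhibitory columns. It consists of the block $A^{IE}$,
through which the I-layer acts on the E-layer, and the block
$B=A^{II}$. The largest eigenvalue of $B$ is denoted by $\lambda_I$.
The I-layer is assumed to be connected.

A node is resting ($s=0$), excited ($s=1$) or refractory ($s=2$). The
steps $1\to2\to0$ are deterministic. Let $X_t\subseteq V$ be the set of
excited inhibitory nodes, so that $X_{t-1}$ is the set of refractory
ones, and put
\begin{equation}
w_k(X)=\prod_{j\in X}(1-A_{kj}).
\end{equation}
Under a stimulus $\eta$, the resting nodes $k$ fire independently with
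probabilities
\begin{equation}
w_k(X_t)\Big[1-(1-\eta)\prod_l(1-A_{kl})\Big],\label{rule}
\end{equation}
where $l$ runs over the excited excitatory nodes.

For $\eta<1$ the state in which all nodes rest can be reached from every
state, so there is a unique stationary law. It is a bounded rational
function of $\eta$ and has a limit as $\eta\to1$. We call this limit
the \emph{saturated state}. It is stationary for the dynamics with
$\eta=1$. Let $F_k$ be the probability that node $k$ is excited in this
state. The \emph{saturated response} $\Fs$ is the mean of $F_k$ over
the E-layer.

In all limits $N\to\infty$ we keep $f_e\in(0,1)$ fixed, the operator
norm $\|A\|$ bounded, and $a=\max A_{ij}$ bounded away from one. We say
that the \emph{links are weak} if $a\to0$. Norms of vectors are
Euclidean, and $\one_X$ is the indicator vector of $X$.

At $\eta=1$ the bracket in Eq.~(\ref{rule}) equals one, so the I-layer
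is a Markov chain by itself. For disjoint sets $X$ (excited) and $Y$
(refractory), define
\begin{equation}
\pi(X,Y)=\frac1Z\prod_{i\in X}\prod_{j\in Y}(1-A_{ij}),\label{pi}
\end{equation}
where $Z$ normalizes. This is the soft-core Widom-Rowlinson gas with
activity one, in which unlike particles repel and like particles do not
interact. If the present state has law $\pi$, the probability that
$(X_{t-1},X_t,X_{t+1})=(Y,X,X')$, for disjoint $Y,X,X'$, is
\begin{equation}
\frac1Z\prod_{i\in Y}w_i(X)\prod_{i\in X'}w_i(X)
\prod_{i\in V\setminus(X\cup Y\cup X')}[1-w_i(X)].\label{triple}
\end{equation}
Sum over $Y\subseteq V\setminus(X\cup X')$. Each node of that set
contributes $w_i+(1-w_i)=1$, and what remains is $\pi(X',X)$. Hence
$\pi$ is stationary.

Next we find the communicating classes. The three \emph{synchronous}
states, in which all inhibitory nodes agree, form a closed cycle.
Suppose that node $i$ has a neighbor $j$ with $s_j=s_i+1$ (mod 3). With
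positive probability, the only inhibition during the next three steps
is that $j$ delays $i$ once. The net effect is to give $i$ the state
different from both $s_i$ and $s_j$. Since $\pi$ is positive, every
state is recurrent, so this move can also be undone. Call a link
\emph{discordant} if its ends are in different states. By repeating
these moves, we can give the ends of a discordant link any two distinct
states without leaving the class.

Now take a spanning tree with at least three nodes and a state that is
not constant on it. Discordance can be passed from a link to an
adjacent link, by a suitable choice of state at their common end. So we
can make the link from a prescribed leaf to its neighbor $v$
discordant. Give the leaf the state $0$, and give $v$ a nonzero state
different from that of another of its neighbors in the tree. The state
is then not constant on the tree with the leaf removed. We repeat this
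until one link is left, and give its ends the states $0$ and $1$. The
final state does not depend on the initial one. Therefore all
nonsynchronous states form a single class.

It remains to bound the probability $\omega$ of the synchronous cycle in
the saturated state. Put $\eta=1-\epsilon$ and
\[
\gamma=\frac1M\sum_{i\in V}\prod_{l\notin V}(1-A_{il}).
\]
The cycle is left when all inhibitory nodes rest and exactly one fails
to fire. This gives a probability flow of at least
$\epsilon M\gamma\omega/3+o(\epsilon)$. The cycle can be entered only
when $X_t=\emptyset$ and every resting inhibitory node fails to fire.
To first order, only the $M$ such states with one resting node
contribute, and each has limiting probability at most $1/(Z-3)$. So the
inward flow is at most $\epsilon M/(Z-3)+o(\epsilon)$. The two flows are
equal, which gives $\omega\le3/[\gamma(Z-3)]$.

The states with $X$ or $Y$ empty show that $Z-3\ge2^{M+1}-4\ge2^M$.
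Thus the saturated law of the I-layer is at total variation distance
$|\omega-3/Z|\le3\cdot2^{-M}/\gamma$ from $\pi$. By Jensen's inequality
$\gamma\ge\exp\{-\|A\|/[f_i(1-a)]\}$, so this distance is $O(2^{-M})$.

Equation (\ref{triple}) also restricts the collective motion. Given
$X_t$, each node of $V\setminus X_t$ independently belongs to
$X_{t-1}$, to $X_{t+1}$ or to neither, with odds $w_i:w_i:1-w_i$. In
particular, $X_{t-1}$ and $X_{t+1}$ have the same conditional law,
which is a product law. Let $D_t=(|X_t|-|X_{t-1}|)/M$. For the chain
started from $\pi$, Hoeffding's inequality gives
\begin{equation}
\Pr(|D_{t+1}+D_t|\ge\delta)\le2e^{-\delta^2M/2}.\label{period}
\end{equation}
So the total activity of the I-layer has period at most two, although a
free node has period three.

We say that a sequence of I-layers \emph{oscillates} if
$\pi(|D_t|\le\delta)\le e^{-cM}$ for some $\delta,c>0$ and all large
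$M$. By Eq.~(\ref{period}) and a union bound, $D_t$ then alternates in
sign, with $|D_t|>\delta$, for an exponentially long time with
probability tending to one. We say that the sequence is \emph{steady}
if the variance of $|X\cap U|$ under $\pi$ is $o(M^2)$ for every choice
of subsets $U\subseteq V$. This excludes oscillation, even of a
macroscopic part of the layer.

Finally we turn to the response of a node $k$ in either layer. Let
$\xi_t$ indicate that $k$ is excited, and put $f_t=w_k(X_t)$ and
$g_t=1/(1+f_t+f_{t-1})$. In the saturated state,
\[
\E[\xi_{t+1}g_t]=\E[(1-\xi_t-\xi_{t-1})f_tg_t].
\]
Shifting the time in two terms, we obtain
\[
\E[f_tg_t]=\E[\xi_t(g_{t-1}+f_tg_t+f_{t+1}g_{t+1})].
\]
The factor multiplying $\xi_t$ differs from
$g_t+f_tg_t+f_{t-1}g_t=1$ by at most
$|f_t-f_{t-2}|+|f_{t+1}-f_{t-1}|$. Under $\pi$ and given $X_t$, the
variables $f_{t-1}$ and $f_{t+1}$ have the same mean. Adding node $j$
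to a set changes $w_k$ by at most $A_{kj}$, so by the Efron-Stein
inequality each has variance at most $\frac14\sum_{j\in V}A_{kj}^2$.
Hence $\E_\pi|f_{t+1}-f_{t-1}|\le(\sum_{j\in V}A_{kj}^2)^{1/2}$. We have
proved the following.

\begin{result}\label{R1}
For $n=3$ and $\eta=1$, the law $\pi$ is stationary for every
undirected I-layer. If the I-layer is connected, its nonsynchronous
states form one class, and its law in the saturated state is within
$O(2^{-M})$ of $\pi$. For every node $k$,
\begin{multline}
\Big|F_k-\E_\pi\frac{w_k(X)}{1+w_k(X)+w_k(Y)}\Big|\\
\le2\Big(\sum_{j\in V}A_{kj}^2\Big)^{1/2}+O(2^{-M}).\label{test}
\end{multline}
\end{result}

For weak links we have
\begin{equation}
\sum_{k,j}A_{kj}^2\le a\|A\|N=o(N).\label{frob}
\end{equation}
The error in Eq.~(\ref{test}) then vanishes on average over $k$. In such
averages we may also replace $w_k(X)$ by $\exp[-(W\one_X)_k]$, since
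the two differ by at most $\sum_jA_{kj}^2$.

\section{\label{sec3}Random Networks}

Consider an Erd\H{o}s-R\'enyi (ER) network with mean degree $K$ and
link strength $S=\sigma/K$, where $\sigma>0$ is fixed and
$K/\ln N\to\infty$. Put $b=f_i\sigma$. With probability tending to one
the I-layer is connected and, by the matrix Bernstein inequality
\cite{Tro}, $\|A-(\sigma/N)\one\one^T\|=o(1)$. We work on this event.
In particular $\lambda_I\to b$.

Write $x=|X|/M$, $y=|Y|/M$ and $r=1-x-y$. The product in
Eq.~(\ref{pi}) equals $e^{-M[bxy+o(1)]}$, uniformly in $X$ and $Y$.
Hence the probability of an attainable pair $(x,y)$ is
$\exp\{M[\phi(x,y)-\max\phi+o(1)]\}$, where
\begin{align}
\phi(x,y)&=H(x,y)-bxy,\nonumber\\
H(x,y)&=-x\ln x-y\ln y-r\ln r.\label{phi}
\end{align}
This is the variational problem solved in Ref.~\cite{KK}. We give the
short calculation because its formulas are needed later.

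The entropy has infinite inward slope at the boundary, so the
maximizers are interior and satisfy
\begin{equation}
x=re^{-by},\qquad y=re^{-bx}.\label{crit}
\end{equation}
There is one solution with $x=y=p$, given by
\begin{equation}
p=\frac1{2+e^{bp}}.\label{sym}
\end{equation}
For a solution with $x>y$, put $\rho=(x+y)/2$ and $u=b(x-y)/2$. Then
$x/y=e^{2u}$, so $b\rho=u\coth u$. Also
$\rho=(1-2\rho)e^{-b\rho}\cosh u$. Therefore
\begin{align}
\frac1\rho&=2+\frac{e^{u\coth u}}{\cosh u},\label{rho}\\
b&=2u\coth u+\frac{u}{\sinh u}\,e^{u\coth u}.\label{bu}
\end{align}
The last term has logarithmic derivative $1/u-u/\sinh^2u>0$, so
\begin{equation}
\frac{u}{\sinh u}\,e^{u\coth u}\ge e.\label{mean}
\end{equation}
The right side of Eq.~(\ref{bu}) thus increases strictly from $2+e$ to
infinity. A solution with $x>y$ exists only for $b>2+e$, and it is
unique.

For $b>2+e$, Eq.~(\ref{sym}) gives $bp>1$. The second derivative of
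$\phi$ at $(p,p)$ in the direction $(1,-1)$ is then $2b-2/p>0$. So the
maximizers are the asymmetric solution and its mirror image, and the
I-layer oscillates.

For the E-layer, note that $\|W\one_X-bx\one\|=o(\sqrt M)$ uniformly in
$X$. By Eq.~(\ref{test}) and the symmetry of $\pi$,
\[
\Fs\to\frac{e^{-bx}+e^{-by}}{2(1+e^{-bx}+e^{-by})}=\frac{x+y}2,
\]
where $(x,y)$ is a maximizer and we have used Eq.~(\ref{crit}). The
solution $p$ of Eq.~(\ref{sym}) decreases with $b$. On the other hand,
the last term of Eq.~(\ref{rho}) has logarithmic derivative
$(\tanh u-u)/\sinh^2u<0$ and falls from $e$ to $2$. So $\rho$ increases
with $b$.

Now we check that the oscillation is not confined to $\eta=1$. In any
state of the network, the conditional mean of the next pair of
densities lies within $1-\eta+o(1)$ of
\[
T(x,y)=\big((1-x-y)e^{-bx},\,x\big).
\]
Fix $x\in(0,1)$ and put $f=e^{-bx}$. Up to a term that depends only on
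$x$, the function $-\phi(x,y)/(1-x)$ is the relative entropy of the
Bernoulli law with mean $z=y/(1-x)$ with respect to the one with mean
$f/(1+f)$. The map $z\mapsto f(1-z)$ is one step of a two-state Markov
chain for which the second law is stationary. Since $f<1$, this step
strictly lowers the relative entropy unless $z=f/(1+f)$. As $\phi$ is
symmetric, it follows that $\phi\circ T^2>\phi$ in the interior, except
at the solutions of Eq.~(\ref{crit}).

Let $b>2+e$. For small $\epsilon$, the compact set
$\Omega=\{\phi\ge\max\phi-\epsilon\}$ lies close to the two maximizers,
which $T$ exchanges, and $\min_\Omega\phi\circ T^2>\max\phi-\epsilon$.
So a sequence that starts in $\Omega$ and follows $T$ with small enough
errors returns to $\Omega$ at every second step, and alternates between
the two maximizers. If $1-\eta$ is small, Hoeffding's inequality shows
that a larger error has exponentially small probability at each step.

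\begin{result}\label{R2}
For ER networks with $n=3$ and $K/\ln N\to\infty$, the saturated
response converges in probability to the solution $p$ of
Eq.~(\ref{sym}) if $b\le2+e$, and to the solution $\rho$ of
Eqs.~(\ref{rho}) and (\ref{bu}) if $b>2+e$. The limit decreases from
$1/3$ to its minimum $1/(2+e)$ at $b=2+e$, and then increases towards
$1/4$. The I-layer oscillates if and only if $b>2+e$. In that case there
is $\eta_0(b)<1$ such that, for every $\eta\ge\eta_0(b)$, a network
started near the two-cycle follows it for a time exponential in $N$,
with probability tending to one.
\end{result}

Beyond the critical point, stronger inhibition \emph{raises} the
response. The inhibitory nodes concentrate their firing on alternate
time steps, and the steps in between are almost free of inhibitory
signals. The stationary equation (\ref{sym}) misses this effect and
would predict $\Fs\to0$ as $b\to\infty$.

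\section{\label{sec4}Networks with Arbitrary Topology}

Could a heterogeneous I-layer oscillate at a smaller eigenvalue? We show
that it cannot if the links are weak. A linear stability analysis would
not exclude a discontinuous transition, so the argument has to be
global. Throughout this section $a\to0$ and
$\lambda_I\le\lambda_0<2+e$. We fix $\kappa>1$ with
$\kappa^2\lambda_0<2+e$.

Let $x,y$ now be vectors indexed by $V$, with $x_i,y_i\ge0$ and
$x_i+y_i\le1$. Put $\rho=(x+y)/2$, $m=(x-y)/2$ and
\begin{equation}
\Phi_\beta(x,y)=\sum_iH(x_i,y_i)-\rho^TB\rho+\beta\,m^TBm.
\end{equation}
Then $\Phi_1=\sum_iH(x_i,y_i)-x^TBy$ is the analogue of
Eq.~(\ref{phi}). We first prove that every maximizer of $\Phi_\kappa$
has $m=0$.

Suppose otherwise. Replacing each $m_i$ by $|m_i|$ does not lower
$\Phi_\kappa$, so there is a maximizer with $m\ge0$ and $m\ne0$. It is
interior. With $h=B\rho$ and $u=\kappa Bm$, the conditions for a
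critical point are
\begin{equation}
m_i=\rho_i\tanh u_i,\qquad
\frac1{\rho_i}=2+\frac{e^{h_i}}{\cosh u_i}.\label{EL}
\end{equation}
Since the I-layer is connected, all $m_i$ and $u_i$ are positive.
Define a symmetric probability law on ordered pairs of nodes, and its
marginal, by
\[
\nu_{ij}=\frac{\kappa B_{ij}m_im_j}{m^Tu},\qquad
\nu_i=\frac{m_iu_i}{m^Tu}.
\]
Write $\langle\cdot\rangle$ for the average over nodes with weights
$\nu_i$, and put $\alpha_i=u_i\coth u_i\ge1$ and
$\theta_i=h_i/\alpha_i>0$. We need three inequalities.

The first says that the nodes carrying an oscillation must, on average,
be strongly inhibited. Since $\rho_j=m_j\coth u_j$,
\[
\kappa\theta_i=\sum_j\frac{\nu_{ij}}{\nu_i}\,
\frac{\coth u_j}{\coth u_i}.
\]
Take logarithms, apply Jensen's inequality to the sum, and average over
$i$. The terms $\ln\coth u$ cancel because $\nu_{ij}$ is symmetric.
Hence
\begin{equation}
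\langle\ln\theta\rangle\ge-\ln\kappa.\label{I1}
\end{equation}

The second is a bound of the Friedland-Karlin type \cite{FK}. Testing
$B$ on the unit vector $(\sqrt{\nu_i})$ and using Jensen's inequality
again, we have
\begin{equation}
\kappa\lambda_I\ge\sum_{i,j}\nu_{ij}\sqrt{\frac{u_iu_j}{m_im_j}}
\ge\exp\Big\langle\ln\frac um\Big\rangle.\label{I2}
\end{equation}

The third holds node by node. By Eqs.~(\ref{EL}) and (\ref{mean}),
\[
\frac{u_i}{m_i}=2\alpha_i+\frac{u_i}{\sinh u_i}e^{\theta_i\alpha_i}
\ge2\alpha_i+e^{1+(\theta_i-1)\alpha_i}.
\]
For fixed $\theta_i$, the right side increases with $\alpha_i\ge1$. This
is clear for $\theta_i\ge1$, and for $\theta_i<1$ the derivative is at
least $2-(1-\theta_i)e^{\theta_i}\ge1$. Setting $\alpha_i=1$ and using
the weighted inequality of arithmetic and geometric means, we get
\begin{equation}
\frac{u_i}{m_i}\ge2+e^{\theta_i}\ge2+e\theta_i
\ge(2+e)\,\theta_i^{\,e/(2+e)}.\label{I3}
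\end{equation}

Equations (\ref{I1})--(\ref{I3}) give
$\kappa\lambda_I\ge(2+e)\kappa^{-e/(2+e)}\ge(2+e)/\kappa$, contrary to
the choice of $\kappa$. So a maximizer of $\Phi_\kappa$ has the form
$(p,p)$, where by Eq.~(\ref{EL})
\begin{equation}
p_i=\frac1{2+e^{(Bp)_i}},\qquad i\in V.\label{fix}
\end{equation}
The function $1/(2+e^h)$ has Lipschitz constant $1/8$, and
$\lambda_I<8$. Thus the right side of Eq.~(\ref{fix}) is a contraction,
and $p$ is unique. Let $\Phi^*=\Phi_\kappa(p,p)$.

Next we derive a quadratic bound that does not depend on $M$. The second
derivative of $H(\rho_i+m_i,\rho_i-m_i)$ in $m_i$ is at most $-4$. The
second derivative of $H(\rho_i,\rho_i)$ is
$-2/[\rho_i(1-2\rho_i)]\le-16$. So $\Phi_0(\rho,\rho)$, which is
stationary at $p$, has Hessian at most $-16+2\lambda_I<-4$. Together
these give
\begin{align*}
\Phi_0(x,y)&\le\Phi^*-2\|\rho-p\|^2-2\|m\|^2\\
&=\Phi^*-\|x-p\|^2-\|y-p\|^2.
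\end{align*}
Since $\Phi_1=\kappa^{-1}\Phi_\kappa+(1-\kappa^{-1})\Phi_0$, we conclude
that
\begin{equation}
\Phi_1(x,y)\le\Phi^*-(1-\kappa^{-1})\big(\|x-p\|^2+\|y-p\|^2\big).
\label{gap}
\end{equation}

It remains to pass from $\Phi_1$ to the exact law $\pi$. We adapt the
covering argument of Basak and Mukherjee \cite{BM}. Put
$J_{ij}=-\ln(1-B_{ij})$, so that $B_{ij}\le J_{ij}\le B_{ij}/(1-a)$ and
$\pi(X,Y)=Z^{-1}\exp(-\one_X^TJ\one_Y)$. The Gibbs variational
principle, applied to the product law with marginals
$(p_i,p_i,1-2p_i)$, gives
\begin{equation}
\ln Z\ge\Phi^*-o(M).\label{low}
\end{equation}

Fix $\epsilon>0$ and a set $U\subseteq V$. By Eq.~(\ref{frob}), only
$o(M)$ singular values of $W$ exceed $\epsilon$. Let $L$ be the space
spanned by their right singular vectors and by $\one_U$. The ball of
radius $\sqrt M$ in $L$ can be split into $e^{o(M)}$ pieces of diameter
at most $\epsilon\sqrt M$. Let $C$ record the pieces that contain the
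projections of $\one_X$ and $\one_Y$ on $L$. Put
$x^C=\E_\pi[\one_X|C]$ and $y^C=\E_\pi[\one_Y|C]$. By construction,
\begin{align}
\|W(\one_X-x^C)\|&\le(\|A\|+1)\epsilon\sqrt M,\nonumber\\
|\one_U^T(\one_X-x^C)|&\le\epsilon M.\label{cell}
\end{align}

By subadditivity, the entropy of $\pi$ is at most
$o(M)+\E_\pi\sum_iH(x_i^C,y_i^C)$. Since $B$ is a block of $W$,
Eq.~(\ref{cell}) also gives
\[
\E_\pi[\one_X^TJ\one_Y]\ge\E_\pi[(x^C)^TBy^C]-O(\epsilon M).
\]
Now $\ln Z$ is the entropy of $\pi$ minus $\E_\pi[\one_X^TJ\one_Y]$, so
\[
\ln Z\le\E_\pi\Phi_1(x^C,y^C)+O(\epsilon M)+o(M).
\]
Comparing this with Eqs.~(\ref{gap}) and (\ref{low}), we find
$\E_\pi\|x^C-p\|^2\le O(\epsilon M)+o(M)$. We combine this with
Eq.~(\ref{cell}) and let $\epsilon\to0$ after $M\to\infty$, obtaining
\begin{align*}
\E_\pi\|W(\one_X-p)\|^2&=o(M),\\
\E_\pi\big(|X\cap U|-\one_U^Tp\big)^2&=o(M^2).
\end{align*}
The same holds for $Y$ by symmetry. The second estimate shows that the
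I-layer is steady. Inserting the first in Eq.~(\ref{test}) gives the
response.

\begin{result}\label{R3}
Consider any sequence of undirected networks with $n=3$, bounded
$\|A\|$, weak links and connected I-layers. If
$\limsup\lambda_I<2+e$, the I-layer is steady at saturation, and
\begin{equation}
\Fs=\frac1{N_e}\sum_{k\notin V}\frac1{2+\exp[(A^{IE}p)_k]}+o(1),
\end{equation}
where $p$ is the unique solution of Eq.~(\ref{fix}). By Result
\ref{R2}, both conclusions fail if $2+e$ is replaced by any larger
constant.
\end{result}

These formulas are the stationary equations of Ref.~\cite{Pei} at
$\eta=1$. Thus $2+e$ is the exact eigenvalue up to which those
equations describe saturation on every topology with weak links.

\section{\label{sec5}Sparse Networks}

For bounded degrees and strong links, the correlations between neighbors
do not vanish. The law $\pi$ is still exact, and we use it to find the
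smallest degree at which an I-layer can oscillate.

Following Refs.~\cite{BHW,CCPT}, we encode $(X,Y)$ on a bipartite graph
$\Gamma$ with two vertices $i^+,i^-$ for each $i\in V$. The vertex
$i^+$ is occupied if $i\in X$, and $i^-$ is occupied if $i\in Y$. Join
$i^+$ to $j^-$ with strength $A_{ij}$ whenever $A_{ij}>0$, and join
$i^+$ to $i^-$ with strength one. A link with both ends occupied
contributes a factor of one minus its strength. This two-state system
has law $\pi$.

Suppose first that all degrees in the I-layer are at most four, so that
those in $\Gamma$ are at most five. We use Weitz's identity \cite{Wei},
which holds for two-state systems with link-dependent interactions
\cite{ZLB}. It says that the marginal at a vertex, given the values at
some other vertices, equals the root marginal on the tree of
self-avoiding walks from that vertex. In this tree, links and
conditioned vertices inherit their data from $\Gamma$. The leaves that
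close cycles are fixed in a way that does not depend on the conditioned
values.

Let $P$ be the occupation probability of a free vertex in the subtree
below it, and let $R=P/(1-P)$. If its children have probabilities $P_j$
and link strengths $A_j$, then
\[
R=\prod_j(1-q_j),\qquad q_j=A_jP_j.
\]
We use the variable $\zeta=\operatorname{arsinh}\sqrt R$, familiar from
the hard-core gas \cite{LLY}. It is bounded because $R\le1$. For a free
child $j$,
\[
\Big|\frac{\partial\zeta}{\partial\zeta_j}\Big|
=A_j\sqrt{PP_j}\,\frac{1-P_j}{1-q_j}\le\sqrt{Pq_j}.
\]
Every vertex but the root has at most four children. Put
$q=\frac14\sum_jq_j$. Then $R\le(1-q)^4$, and the Cauchy-Schwarz
inequality gives
\[
\Big(\sum_j\sqrt{Pq_j}\Big)^2\le\frac{16q(1-q)^4}{1+(1-q)^4}.
\]
The right side is bounded away from one, because the maximum of
$(16q-1)(1-q)^4$ on $[0,1]$ is $243/256$. So the recursion is a uniform
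contraction in the maximum norm. Covariances in $\Gamma$ therefore decay
exponentially with distance, uniformly in the strengths. Since the
degrees are bounded, the I-layer is steady.

Now let the I-layer be a uniformly random $K$-regular graph, with fixed
$K\ge5$ and fixed strength $S<1$ such that
\begin{equation}
KS>2+\Big(\frac K{K-1}\Big)^{K-1}.\label{reg}
\end{equation}
Such a graph is connected with probability tending to one. Label the
excited, resting and refractory states by $\tau=1,0,-1$. Put
$\psi_{\tau\tau'}=1-S$ if $\tau\tau'=-1$, and $\psi_{\tau\tau'}=1$
otherwise. For a symmetric law $\nu_{\tau\tau'}$ on pairs of labels,
with marginal $\nu_\tau$, the Bethe functional is
\[
G(\nu)=\frac K2\sum_{\tau,\tau'}\nu_{\tau\tau'}
\ln\frac{\psi_{\tau\tau'}}{\nu_{\tau\tau'}}
+(K-1)\sum_\tau\nu_\tau\ln\nu_\tau.
\]

We need two published results. Vontobel \cite{Von} proved that the Bethe
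partition function of a graphical model equals
$\limsup_k\overline Z_k^{\,1/k}$, where $\overline Z_k$ is the mean
partition function of its $k$-fold covers. Ruozzi (Theorem 4.1 of
Ref.~\cite{Ruo}) proved that, for two-state models with log-supermodular
factors, every $k$-fold cover has partition function at most $Z^k$. A
cover of the I-layer induces a cover of $\Gamma$. The factors on
$\Gamma$ become log-supermodular when the two states are exchanged on
one side. The Bethe partition function of the I-layer is at least
$e^{MG(\nu)}$ by definition, so every $K$-regular I-layer satisfies
\begin{equation}
Z\ge e^{M\max G}.\label{bethe}
\end{equation}

In the configuration model, Stirling's formula shows that the expected
contribution to $Z$ from states with link statistics $\nu$ is at most
$e^{MG(\nu)+O(\ln M)}$. There are polynomially many such $\nu$, and the
graph is simple with probability bounded away from zero. By
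Eq.~(\ref{bethe}), continuity of $G$ and Markov's inequality,
oscillation follows once we show that no maximizer of $G$ has
$\nu_1=\nu_{-1}$.

A maximizer has full support. Indeed, if a label were absent, giving
mass $t$ to each of its two pairings with a label that is present would
raise $G$ by $t\ln(1/t)+O(t)$. If all labels are present, filling an
empty pair gives a gain of the same order. The Lagrange conditions then
read
\[
\nu_{\tau\tau'}\propto\psi_{\tau\tau'}z_\tau z_{\tau'},\qquad
z_\tau=(\nu_\tau/\nu_0)^{(K-1)/K}.
\]
Suppose that $z_1=z_{-1}=z$, and put $q=Sz/(1+2z)$. Summing over $\tau'$
gives $\nu_1/\nu_0=z(1-q)$. Hence $z=(1-q)^{K-1}$ and
\[
S=q\,[2+(1-q)^{1-K}].
\]
The right side increases with $q$, so Eq.~(\ref{reg}) forces $q>1/K$.
Under $\nu$, the mean of $\tau'$ given $\tau$ is $q\tau/(1-q)$. Along
the path $\nu_{\tau\tau'}[1+t(\tau+\tau')]$ the marginal is therefore
$\nu_\tau[1+t\tau/(1-q)]$, and at $t=0$
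\[
\frac{d^2G}{dt^2}
=2\nu_1\Big[\frac{K-1}{(1-q)^2}-\frac K{1-q}\Big]
=\frac{2\nu_1(Kq-1)}{(1-q)^2}>0.
\]
So $\nu$ is not a maximizer, as required.

\begin{result}\label{R4}
For $n=3$ at saturation, undirected I-layers of maximum degree at most
four are steady, whatever their link strengths. A random $K$-regular
I-layer with strength $S<1$ satisfying Eq.~(\ref{reg}) oscillates with
probability tending to one. This includes $K=5$ with $S>1137/1280$.
\end{result}

The right side of Eq.~(\ref{reg}) increases to $2+e$ as $K\to\infty$.
For $K=5$ and $S=0.9$ the I-layer oscillates with $\lambda_I=4.5<2+e$.
Hence the assumption of weak links cannot be dropped from Result
\ref{R3}.

\section{\label{sec6}Dynamic Range of E-I Networks}

We now estimate how the saturation level changes the benefit of cutting
the E-layer off from the I-layer. Unlike Results \ref{R1}--\ref{R4},
this estimate relies on the mean-field law for weak stimuli in
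Ref.~\cite{Pei}, which we have not proved.

For an ER network with a critical E-layer we have $\sigma=1/f_e$ and
$b=f_i/f_e$. With $n=3$ that law reads $\eta\approx(b+5/2)F^2$. As in
Ref.~\cite{Pei}, we take $\eta_{high}=1$ and let $F_{low}$ be a small
fixed fraction of the saturated response. Removing all inhibition then
raises the dynamic range by
\begin{equation}
10\log_{10}\Big(1+\frac{2b}5\Big)+20\log_{10}(3\Fs).
\end{equation}
The second term is negative, and it is lost if the saturated response is
set to $1/3$. For $f_e=0.6$ it lowers the gain from about $1.0$ dB to
$0.4$ dB. At $b=2+e$ it lowers the gain from $4.6$ dB to $0.7$ dB.
Inhibition compresses both ends of the response curve, and in this range
the two effects largely cancel. This quantifies the competition
described in Ref.~\cite{GCR}.

\section{\label{sec7}Conclusions and Discussions}

In this paper, we have determined how undirected three-state E-I
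networks saturate. The I-layer becomes an equilibrium lattice gas, whose
demixing appears in time as an oscillation of period two. With weak
links, oscillation requires the largest eigenvalue of the I-layer to
reach $2+e$. Random networks attain this bound, and their saturated
response is smallest exactly there. With strong links, the smallest
degree that allows oscillation is five.

The exact solution extends in two directions. If the I-layer receives no
excitatory input, replacing $w_i$ by $\eta w_i$ in Eq.~(\ref{triple})
shows that the law proportional to $\eta^{|X|+|Y|}\pi(X,Y)$ is
stationary at every stimulus. For $n>3$, one may change the model so
that a node inhibits throughout the states $1,\ldots,n-2$. The same
summation, with $X$ the set of nodes in these states, then gives the
Widom-Rowlinson gas with $n-1$ species.

Our method does not cover one-step inhibition with $n\ne3$, directed
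links, or the stationary law of the coupled layers at fixed $\eta<1$. It
also leaves open which heterogeneous I-layers with $\lambda_I>2+e$ do
oscillate. Finally, it would be interesting to know the smallest
eigenvalue that allows oscillation when the links may be strong. Result
\ref{R4} shows that it is at most $1137/256\approx4.44$.

\begin{thebibliography}{99}
\bibitem{KC}
O. Kinouchi and M. Copelli, Nat. Phys. \textbf{2}, 348 (2006).
\bibitem{LSR}
D.B. Larremore, W.L. Shew, and J.G. Restrepo, Phys. Rev. Lett.
\textbf{106}, 058101 (2011).
\bibitem{Pei}
S. Pei, S. Tang, S. Yan, S. Jiang, X. Zhang, and Z. Zheng, Phys. Rev. E
\textbf{86}, 021909 (2012); arXiv:1312.6336.
\bibitem{ZQWP}
R. Zhang \emph{et al.}, \emph{Backtracking activation impacts the
criticality of excitable networks}, arXiv:1911.06113.
\bibitem{LSOSR}
D.B. Larremore, W.L. Shew, E. Ott, F. Sorrentino, and J.G. Restrepo,
Phys. Rev. Lett. \textbf{112}, 138103 (2014).
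\bibitem{Alm}
J. Almeira \emph{et al.}, \emph{Mean-field solution of the neural
dynamics in a Greenberg-Hastings model with excitatory and inhibitory
units}, arXiv:2312.17645.
\bibitem{GCR}
L.L. Gollo, M. Copelli, and J.A. Roberts, \emph{Diversity improves
performance in excitable networks}, arXiv:1507.05249.
\bibitem{Per}
P. Peretto, Biol. Cybern. \textbf{50}, 51 (1984).
\bibitem{BBNM}
L. Buesing, J. Bill, B. Nessler, and W. Maass, PLoS Comput. Biol.
\textbf{7}, e1002211 (2011).
\bibitem{CM}
J. Casse and I. Marcovici, Ann. H. Lebesgue \textbf{3}, 501 (2020).
\bibitem{WR}
B. Widom and J.S. Rowlinson, J. Chem. Phys. \textbf{52}, 1670 (1970).
\bibitem{LG}
J.L. Lebowitz and G. Gallavotti, J. Math. Phys. \textbf{12}, 1129
(1971).
\bibitem{KK}
S. Kissel and C. K\"ulske, \emph{Dynamical Gibbs-non-Gibbs transitions
in Curie-Weiss Widom-Rowlinson models}, arXiv:1809.11014; see also
C. K\"ulske, arXiv:1901.10347, Sec.~3.3.
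\bibitem{WW}
J.C. Wheeler and B. Widom, J. Chem. Phys. \textbf{52}, 5334 (1970).
\bibitem{KKR}
S. Kissel, C. K\"ulske, and U.A. Rozikov, \emph{Hard-core and soft-core
Widom-Rowlinson models on Cayley trees}, arXiv:1901.09258.
\bibitem{BH}
N. Brunel and V. Hakim, Neural Comput. \textbf{11}, 1621 (1999).
\bibitem{Tro}
J.A. Tropp, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{FK}
S. Friedland and S. Karlin, Duke Math. J. \textbf{42}, 459 (1975).
\bibitem{BM}
A. Basak and S. Mukherjee, Probab. Theory Relat. Fields \textbf{168},
557 (2017).
\bibitem{BHW}
G.R. Brightwell, O. H\"aggstr\"om, and P. Winkler, J. Stat. Phys.
\textbf{94}, 415 (1999).
\bibitem{CCPT}
E. Cohen, P. Csikv\'ari, W. Perkins, and P. Tetali, Eur. J. Combin.
\textbf{62}, 70 (2017).
\bibitem{Wei}
D. Weitz, in \emph{Proceedings of the 38th ACM Symposium on Theory of
Computing} (2006), p.~140.
\bibitem{ZLB}
J. Zhang, H. Liang, and F. Bai, Inf. Process. Lett. \textbf{111}, 702
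(2011).
\bibitem{LLY}
L. Li, P. Lu, and Y. Yin, in \emph{Proceedings of the 24th ACM-SIAM
Symposium on Discrete Algorithms} (2013), p.~67.
\bibitem{Von}
P.O. Vontobel, IEEE Trans. Inf. Theory \textbf{59}, 6018 (2013).
\bibitem{Ruo}
N. Ruozzi, in \emph{Advances in Neural Information Processing Systems
25} (2012); arXiv:1202.6035.
\end{thebibliography}

\end{document}
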